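# One-step Estimation of Population Size on Arbitrary Networks: How Much Anonymity a Uniform Sample Can Afford

Claude

*Autonomous unpublished manuscript*

## Abstract

The size $n$ of a hidden population can be estimated from a single sample if subjects report their contacts. To protect anonymity, names are hashed into a space of $m$ codes, so that on average $k=n/m$ people share a code. We ask how large $k$ can be when nothing is known about the network.

We assume a uniform sample of $r$ subjects from a simple undirected graph, complete contact lists, and a uniformly random hash function. We construct one estimator whose relative error on **every** such graph is $O(\mu^{-1/2}+\sqrt{k/r})$ in probability. Here $\mu$ is the expected maximum number of disjoint ties within the sample. When $r\to\infty$ and $r\le n/2$, the estimator is therefore consistent if $k=o(r)$ and the sample contains a tie with probability tending to one.

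Two worst-case lower bounds complement this result. The term $\mu^{-1/2}$ has the optimal order, however many codes are used. For $r\to\infty$ and $r\le n/2$, the condition $k=o(r)$ is necessary even on networks of disjoint pairs, whose samples contain many ties once $r\gg\sqrt n$. We also prove an error bound for an idealized respondent-driven design with two independent, degree-proportional samples.

---

Health agencies need to know the size of groups for which no list exists, such as people who inject drugs. One approach is to interview a sample, ask each subject whom they know in the group, and see how often the people named are themselves in the sample. Because subjects will not give names, each name is replaced by a short code. Shorter codes hide each person in a larger crowd, but they also create more false matches.

Khan, Lee, Fellows and Dombrowski [KLFD17] formalized this one-step design. For uniform samples they propose an estimator $n_1$, state a consistency result for arbitrary graphs, and note that $n_1$ fails when the sample contains no tie. For respondent-driven sampling (RDS) they propose estimators $n_2$ and $n_3$, whose hashed versions they assess by simulation. They report good performance with 32,000 or more codes for populations of up to 40,000, which is at most 1.25 people per code.

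This paper extends the uniform-sample result to all networks and to many people per code at once. There are two obstacles.

The first is false matches. The hashed estimators of [KLFD17] ask whether one subject's code appears on another's list. On a network of disjoint pairs this gives about $r^2/n$ true matches, against fluctuations of about $r/\sqrt m$. That rough comparison suggests a limit of $k\ll r^2/n$. We instead require two subjects to list *each other*, which tests two codes at once.

The second obstacle is hubs. A single vertex of high degree can make $n_1$ inconsistent (Section 3.1). With exact names, one can count each named person only once. With short codes this is impossible, since every code may be listed many times on behalf of different people. Our main construction uses a pilot subsample to delete codes in rounds, and pools the counts from all rounds. A vertex is deleted at a rate at least proportional to its current degree, which limits its total influence. The surviving codes remain exactly uniform, so false matches can still be corrected in every round.

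## 1 Background

Earlier work falls into three groups.

- **Estimation with exact names.** Katzir, Liberty and Somekh [KLS11] count repeated vertices. Kurant, Butts and Markopoulou [KBM12] count induced edges. They observe in simulations that discarding duplicate neighbors helps when degrees are skewed, and they propose comparing only vertices from different random walks. Kanade, Mallmann-Trenn and Verdugo [KMV17] prove query lower bounds. These works all assume that vertices can be recognized exactly.

- **Estimation for hidden populations.** Coded contact lists were used in the field in [DKW+12] and studied in [KLFD17]. Fellows [Fel22] later gave further estimators for hashed link-tracing data. Cheng, Eck and Crawford [CEC20] survey the large-sample theory of size estimators. We know of no earlier error bound for hashed contact lists that holds on every graph.

- **Sketching and peeling.** Our corrected match count is an inner-product sketch in the style of [AMS99, DGGR02]. Peeling away high-degree vertices to obtain a fractional matching is a standard technique [PR07, KMNT20]. Our deletion rule adapts the random greedy independent set process, whose connection to vertex covers is shown in [Vel22]. The new step is to run this process on codes and use it to weight a capture-recapture estimate. The matching number also governs the different problem of counting edges from edge samples [FS26].

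Section 2 defines the estimator and proves its error bound. Section 3 compares it with $n_1$ and proves the lower bounds. Section 4 treats idealized respondent-driven samples, and Section 5 discusses limitations.

## 2 A New Population Size Estimator

**Assumption 1.** The population is an unknown simple undirected graph $G=(V,E)$ with $|V|=n$. The hash function $\psi:V\to\Omega$ is uniformly random and independent of the sample, and $|\Omega|=m\ge2$. Each subject $u$ discloses $\psi(u)$ and the multiset of codes of its neighborhood $N(u)$.

**Definition 1.** A *report* is an ordered pair $(u,v)$ with $v\in N(u)$. Write $d(u)=|N(u)|$, and for $A,B\subseteq V$ let

$$R(A)=\sum_{u\in A}d(u),\qquad M(A,B)=\sum_{u\in A}|N(u)\cap B|.$$

In Sections 2 and 3, the sample $T=\{u_1,\dots,u_r\}$ is drawn uniformly without replacement, in random order. Let $\mu$ be the expected size of a maximum matching of the induced graph $G[T]$, and put

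$$p=r/n,\qquad k=n/m,\qquad \kappa=\min\{\mu,\ r/k\}.$$

Note that $r/k=pm$. The estimator of [KLFD17] is $n_1=rR(T)/M(T,T)$.

**Notation 1.** The letter $C$ denotes an absolute constant that may change from line to line. For a sequence $X_0,X_1,\dots$ we write $X[t]=\int_0^tX_{\lfloor z\rfloor}\,dz$ for its interpolated partial sum.

### 2.1 Estimating Matches from Reciprocal Reports

**Definition 2.** For $u,v\in V$ define

$$g(u,v)=\frac{m\,\mathbf 1[\psi(u)=\psi(v)]-1}{m-1},\qquad b(u,v)=\sum_{v'\in N(u)}g(v',v)\cdot\sum_{u'\in N(v)}g(u',u),$$

and let

$$\widehat M(A,B)=\sum_{u\in A,\ v\in B,\ u\ne v}b(u,v).$$

The quantity $b(u,v)$ can be computed from the disclosures of $u$ and $v$. The first lemma bounds the error of $\widehat M$ with no condition on degrees or clustering.

**Lemma 1.** *For fixed $A,B\subseteq V$,*

$$\mathbb E\big(\widehat M(A,B)-M(A,B)\big)^2\le C\left(\frac{R(A)R(B)}{m^2}+\frac{M(A,B)\,(R(A)+R(B))}{m}\right).$$

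*Proof.* We have $g(u,u)=1$. For $u\ne v$, the variable $g(u,v)$ has second moment $1/(m-1)$, and it has mean zero given all codes except $\psi(u)$. The variables belonging to two different unordered pairs are independent.

Expand $\widehat M(A,B)$ as the sum of $g(u',u)g(v',v)$ over reports $(u,v')$ and $(v,u')$ with $u\in A$, $v\in B$ and $u\ne v$. The terms with $u'=u$ and $v'=v$ sum to $M(A,B)$.

The terms with $u'=u$ and $v'\ne v$ sum to

$$\sum_{v\in B}\sum_{v'\ne v}|A\cap N(v)\cap N(v')|\,g(v',v).$$

Each unordered pair occurs at most twice, so the second moment is at most

$$\frac2{m-1}\sum_{v\in B}|A\cap N(v)|\sum_{v'}|A\cap N(v')|=\frac{2M(A,B)R(A)}{m-1}.$$

The terms with $u'\ne u$ and $v'=v$ are symmetric.

In each remaining term, $u'\neq u$ and $v'\neq v$. Also $\{u,u'\}\ne\{v,v'\}$, because $u\notin\{v,v'\}$. Each such term thus has second moment $(m-1)^{-2}$, and a product of two of them has mean at most $(m-1)^{-2}$.

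Such a product involves four reports. Its mean is zero if some vertex occurs only once among their eight ends. Otherwise the reports form a loopless multigraph with four edges and minimum degree at least two. Its edges can be split into two pairs, each covering all its vertices:

- On four vertices it is a 4-cycle or two double edges.
- On three vertices each edge misses one vertex and no vertex is missed more than twice, so we can pair edges that miss different vertices.
- On two vertices any split works.

Fix the pattern of coincidences among the eight ends. Either pair then determines all four reports. This gives two upper bounds on the number of quadruples with that pattern, and their product is $R(A)^2R(B)^2$. Hence there are at most $R(A)R(B)$ such quadruples. The number of patterns is bounded, which completes the proof. ∎

### 2.2 Estimating Population Size from Uniform Samples in Arbitrary Graphs

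Assume $r\ge16$ and $m\ge4$. Put $s=\lfloor r/8\rfloor$. Split $T$ into the *pilot* $P=\{u_1,\dots,u_s\}$ and the *main sample* $S=T\setminus P$.

> **Algorithm 1: Peeling the hash space**
>
> 1. Set $\Omega_0=\Omega$.
> 2. For $i=0,\dots,s-1$, check whether the code of $u_{i+1}$ and at least one code on its list both lie in $\Omega_i$. If so, form $\Omega_{i+1}$ from $\Omega_i$ by deleting the code of $u_{i+1}$ and every code on its list. If not, set $\Omega_{i+1}=\Omega_i$.
> 3. Let $L$ be the least $i$ such that $i=s$ or $|\Omega_i|<m/2$.

Let $V_i=\psi^{-1}(\Omega_i)$ and $G_i=G[V_i]$. Write $d_i(v)$ for the degree in $G_i$, taken to be zero outside $V_i$, and put $D_i=\sum_vd_i(v)$. A pilot subject is either deleted at its turn or has degree zero already. Therefore

$$d_i(u_j)=0\qquad\text{for all }j\le i.\tag{1}$$

For $i<L$, let $R_i$, $M_i$ and $\widehat M_i$ be the quantities of Definitions 1 and 2 for the graph $G_i$ and hash space $\Omega_i$, with all sets intersected with $V_i$. For sets of subjects, $R_i$ and $\widehat M_i$ are observable: one discards the subjects and list entries whose codes have been deleted.

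**Definition 3.** Let $\tau=\max\{t\in[0,L]:R(S)[t]\le|S|m\}$, and define

$$n_4^\psi=s+1+(|S|-1)\cdot\frac{R(S)[\tau]-\widehat M(S,P)[\tau]}{\widehat M(S,S)[\tau]}.$$

If the denominator is not positive, set $n_4^\psi=\infty$.

This estimator has no tuning parameter and is computable in polynomial time. The next proposition is our main result.

**Proposition 1.** *Under Assumption 1, for every graph, every uniform sample size $r\ge16$, every $m\ge4$ and every $\varepsilon\in(0,1]$,*

$$\Pr\left(\left|\frac{n_4^\psi}{n}-1\right|>\varepsilon\right)\le\frac{C}{(\varepsilon^2\kappa)^{1/3}}.$$

*In particular, the relative error is $O(\mu^{-1/2}+\sqrt{k/r})$ in probability, uniformly over graphs.*

The proof uses three lemmas. Let $\mathcal F_i$ be generated by $u_1,\dots,u_i$ and by $\Omega_j,V_j$ for $j\le i$. The first lemma says that peeling leaves the hash function random.

**Lemma 2.** *Given $\mathcal F_i$, the restriction of $\psi$ to $V_i$ is a uniformly random function into $\Omega_i$. Independently of it, the later subjects are a uniform ordered sample from $V\setminus\{u_1,\dots,u_i\}$.*

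*Proof.* The history through round $i$ is a function of $\psi$ and $u_1,\dots,u_i$, which gives the second assertion.

Now replace $\psi|_{V_i}$ by any other function into $\Omega_i$. By induction on $j\le i$, neither $\Omega_j$ nor $V_j$ changes. Indeed $\Omega_i\subseteq\Omega_j$, and every deleted code is read from a vertex outside $V_i$. All such restrictions are therefore equally likely given the history. ∎

Define the *weight* of an edge, the *load* of a vertex, and the *total load* by

$$w_e(t)=\frac1n\int_0^t\mathbf 1[e\in G_{\lfloor z\rfloor}]\,dz,\qquad \ell_v(t)=\sum_{e\ni v}w_e(t),\qquad F(t)=\sum_v\ell_v(t).$$

These are continuous and nondecreasing on $[0,L]$, and $w_e\le p$.

For a level $y>0$, let $\sigma=\max\{t\le L:F(t)\le y\}$. Let $a_i$ be the length of $[i,i+1]\cap[0,\sigma]$. Then $a_i$ is $\mathcal F_i$-measurable, and

$$\sum_ia_iD_i/n=F(\sigma)\le y.\tag{2}$$

The next lemma shows that the load is spread over many vertices, and that little of it falls on the pilot.

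**Lemma 3.** *Fix $y>0$ and let $Z=\sum_{u\in P}\ell_u(\sigma)$. For every $\delta>0$,*

$$\mathbb E\sum_v\ell_v(\sigma)^2\le2y,\qquad \Pr\big(Z>F(\sigma)/7+\delta\big)\le y/\delta^2.$$

*Proof.* By (1), no neighbor of $v$ in $G_j$ is among $u_1,\dots,u_j$. If $u_{j+1}$ is such a neighbor, then $v$ is deleted. So, given $\mathcal F_j$, the vertex $v$ is deleted at this step with probability at least $d_j(v)/n$. It is deleted at most once, whence

$$\mathbb E\Big[\sum_{i\le j<s}d_j(v)/n\ \Big|\ \mathcal F_i\Big]\le1.$$

Moreover,

$$\ell_v(\sigma)^2\le2\sum_i\frac{a_id_i(v)}n\sum_{i\le j<s}\frac{d_j(v)}n.$$

Thus $\mathbb E\ell_v(\sigma)^2\le2\,\mathbb E\ell_v(\sigma)$. Summing over $v$ proves the first bound.

By (1), $\ell_{u_j}(\sigma)=\ell_{u_j}(\sigma\wedge j)$. The function $v\mapsto\ell_v(\sigma\wedge j)$ is $\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, the $j$th term of $Z$ therefore has mean at most $F(\sigma\wedge j)/(n-s)$ and second moment at most $\sum_v\ell_v(\sigma\wedge j)^2/(n-s)$.

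Since $s/(n-s)\le1/7$, the sum $Z$ is at most $F(\sigma)/7$ plus a centered martingale of variance at most $2y/7$. Chebyshev's inequality gives the second bound. ∎

The third lemma shows that enough load accumulates before peeling uses up the codes or the ties.

**Lemma 4.** *If $\kappa>0$, then $\Pr(F(L)\le x)\le48px/\kappa$ for every $x>0$.*

*Proof.* Choose a maximum matching of $G[T]$ by a fixed rule, and let $f_e$ be the probability that it contains $e$. These deterministic masses satisfy

$$\sum_ef_e=\mu,\qquad f_e\le p^2,\qquad\sum_{e\ni v}f_e\le p.\tag{3}$$

Take $y=x$ and put $h_i=d_i(u_{i+1})$. We have $\mathbb E[h_i\mid\mathcal F_i]=D_i/(n-i)\le2D_i/n$, so (2) gives $\mathbb E\sum_ia_ih_i\le2x$.

If $h_i>0$, the step from $G_i$ to $G_{i+1}$ deletes the codes of $u_{i+1}$ and its $h_i$ neighbors. These are at most $2h_i$ vertices and at most $2h_i$ codes. For $i<L$, Lemma 2 shows that each other vertex is deleted with probability at most $4h_i/m$, given $\mathcal F_i$ and $u_{i+1}$. By (3), the $f$-mass $\Delta_i$ of the edges lost in this step has conditional mean at most $h_i(2p+8\mu/m)$.

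By Markov's inequality, the bounds

$$\sum_i2a_ih_i\le m/2,\qquad\sum_ia_i\Delta_i\le\mu/2\tag{4}$$

both hold except with probability at most $8px/\mu+40x/m\le48px/\kappa$.

Suppose that (4) holds and $F(L)\le x$. Then $a_i=1$ for all $i<L$. The first bound in (4) forces $L=s$. The second leaves mass at least $\mu/2$ in every $G_i$, so $D_i\ge\mu/p^2$ by (3). Hence

$$x\ge F(L)\ge\frac{s\mu}{np^2}\ge\frac\mu{16p}.$$

For such $x$, the claimed bound exceeds one. ∎

*Proof of Proposition 1.* We may assume $\varepsilon^2\kappa\ge1$, so that $pm\ge1$. Fix a level $0<y\le2m$, with $\sigma$, $a_i$ and $Z$ as above, and put $\delta=\varepsilon y/100$.

*Step 1: sampling error.* Given $\mathcal F_s$, the set $S$ is a uniform subset of $U=V\setminus P$. Put

$$q=\frac{|S|}{n-s},\qquad q'=\frac{|S|-1}{n-s-1}.$$

Both lie in $[p/2,p]$. Define

$$H(t)=\sum_{v\in U}\ell_v(t),\qquad W(t)=2\sum_{e\subseteq U}w_e(t),$$

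and their nondecreasing sample versions

$$H^*(t)=\frac{R(S)[t]}{nq},\qquad W^*(t)=\frac{R(S)[t]-M(S,P)[t]}{nq},\qquad W^{**}(t)=\frac{M(S,S)[t]}{nqq'}.$$

Let $t\le\sigma$ be $\mathcal F_s$-measurable. The three sample versions have conditional means $H(t)$, $W(t)$ and $W(t)$.

The events that two disjoint vertex sets lie in $S$ are nonpositively correlated. The first two conditional variances are therefore at most $\sum_v\ell_v(t)^2/q$. For the third, only equal or adjacent edges can contribute positively, so it is at most

$$\frac4{(qq')^2}\Big(p^2\sum_ew_e(t)^2+p^3\sum_v\ell_v(t)^2\Big).$$

We have $\sum_ew_e(t)^2\le py/2$. By Lemma 3, each of the three deviations has second moment at most $Cy/p$.

*Step 2: hashing error.* Let

$$\xi_i=|\widehat M_i(S,S)-M_i(S,S)|+|\widehat M_i(S,P)-M_i(S,P)|.$$

For $i<L$, condition on $\mathcal F_i$ and the entire ordered sample. By Lemmas 1 and 2, the mean of $\xi_i$ is at most

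$$C\Big(R_i(T)/m+\sqrt{M_i(T,T)R_i(T)/m}\Big).$$

Given only $\mathcal F_i$, equation (1) shows that $R_i(T)$ and $M_i(T,T)$ have means at most $pD_i$ and $p^2D_i$. By Cauchy–Schwarz and $pm\ge1$, we get $\mathbb E[\xi_i\mid\mathcal F_i]\le Cp^2D_i/\sqrt{pm}$. Using (2) and $y\le2m$, the variable $\Xi=\sum_ia_i\xi_i/(nqq')$ satisfies

$$\mathbb E\,\Xi\le Cy/\sqrt{pm}\le C\sqrt{y/p}.$$

*Step 3: a good event.* The time $\tau$ depends on $S$, so we enclose it between two times that do not. It is the last time in $[0,L]$ at which $H^*\le m^*$, where $m^*=m(n-s)/n\in[7m/8,m]$. Put

$$t_\pm=\max\{t\le\sigma:H(t)\le m^*\pm\delta\}.$$

Let $\mathcal E_y$ be the event that:

- all three deviations of Step 1 are smaller than $\delta$ in absolute value, at both $t_-$ and $t_+$;
- $Z\le F(\sigma)/7+\delta$;
- $\Xi\le\delta$.

Steps 1 and 2 and Lemma 3 give

$$\Pr(\mathcal E_y^c)\le\frac{C\sqrt{y/p}}{\delta}\le\frac C{\varepsilon\sqrt{py}}.\tag{5}$$

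*Step 4: accuracy on the good event.* Suppose that $\mathcal E_y$ holds and

$$y/2<\min\{F(L),2m\}\le y.\tag{6}$$

Then $F(\sigma)>y/2$. Also, either $\sigma=L$ or $F(\sigma)=2m$. In the latter case,

$$H(\sigma)=F(\sigma)-Z\ge12m/7-\delta>m^*+\delta.$$

So in both cases, either $t_+=L$ or $H(t_+)=m^*+\delta$. The second alternative gives $H^*(t_+)>m^*$. Since also $H^*(t_-)<m^*$, we obtain $t_-\le\tau\le t_+\le\sigma$.

Next, $H(t_-)=\min\{H(\sigma),m^*-\delta\}\ge3y/7-\delta$. The difference $H-W$ is the weight of the edges between $U$ and $P$. It is nondecreasing and is at most $Z$ on $[0,\sigma]$. Consequently

$$W(t_-)\ge2y/7-2\delta\ge y/4,\qquad W(t_+)-W(t_-)\le H(t_+)-H(t_-)\le2\delta.$$

By monotonicity, $W^*(\tau)$ and $W^{**}(\tau)$ both lie in $[W(t_-)-\delta,\ W(t_-)+3\delta]$. Replacing $M$ by $\widehat M$ changes each by at most $\Xi\le\delta$. The ratio of the two resulting numbers is exactly $(n_4^\psi-s-1)/(n-s-1)$. It differs from one by at most $6\delta/(y/4-2\delta)<\varepsilon$. Hence $|n_4^\psi/n-1|\le\varepsilon$.

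*Step 5: choice of level.* Define $x$ by $px=\kappa(\varepsilon^2\kappa)^{-1/3}$, so that $x\le m$. If $F(L)>x$, then (6) holds for one of the levels $y=2m/2^j>x$ with $j\ge0$. Sum (5) over these levels and apply Lemma 4. The probability of an error larger than $\varepsilon$ is at most

$$\frac{48px}\kappa+\frac C{\varepsilon\sqrt{px}}\le\frac C{(\varepsilon^2\kappa)^{1/3}}.\qquad∎$$

## 3 Evaluating the $n_4^\psi$ Estimator

### 3.1 Comparing $n_4^\psi$ with $n_1$

Let $\phi=\Pr(M(T,T)=0)$. This is the *failure rate* of $n_1$, which [KLFD17] measure by simulation. The next lemma relates it to $\mu$.

**Lemma 5.** *If $2\le r\le n/2$, then $e^{-63\mu}-e^{-r/12}\le\phi\le12/\mu$.*

*Proof.* With $f$ as in (3), the sum $\sum_ef_e\mathbf 1[e\subseteq T]$ has mean at least $p^2\mu/2$. As in Step 1, its variance is at most

$$p^2\sum_ef_e^2+p^3\sum_v\Big(\sum_{e\ni v}f_e\Big)^2\le3p^4\mu.$$

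Chebyshev's inequality gives the upper bound.

For the lower bound, let $J\subseteq E$ be maximal subject to having all degrees at most $\lceil1/p\rceil$. Let $B$ be the set of vertices attaining that degree. Then $|B|\le2p|J|$, and every edge outside $J$ meets $B$.

Order the edges of $J$ inside $T$ at random, and keep each one that precedes all those adjacent to it. The kept edges form a matching. A sampled edge has on average at most two adjacent sampled edges in $J$, so by Jensen's inequality it is kept with probability at least $1/3$. Thus $\mu\ge p^2|J|/6$.

Now select vertices independently with probability $3p/2\le3/4$. Decreasing events under a product measure are positively correlated [Har60], and $1-z\ge e^{-2z}$ on $[0,3/4]$. So the selected set avoids $B$ and contains no edge of $J$ with probability at least

$$\exp\big(-3p|B|-\tfrac92p^2|J|\big)\ge e^{-63\mu}.$$

In that case it contains no edge of $G$. By the Chernoff bound, its size is less than $r$ with probability at most $e^{-r/12}$. Given any size at least $r$, it contains no edge with probability at most $\phi$. ∎

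**Corollary 1.** *Under Assumption 1 and uniform sampling, $n_4^\psi/n\to1$ in probability along any sequence of graphs satisfying one of the following conditions.*

- *$r\to\infty$, $r\le n/2$, the failure rate $\phi$ tends to zero, and $k=o(r)$.*
- *Some matching covers a fixed positive fraction of $V$, $r/\sqrt n\to\infty$, and $m\ge\sqrt n$.*
- *The fraction $p$ is bounded away from zero, the matching number of $G$ diverges, and $m\to\infty$, however slowly.*

*Proof.* In each case $\kappa\to\infty$. For the first, use Lemma 5. For the others, a matching of size $\nu$ in $G$ gives $\mu\ge p^2\nu/2$. ∎

The condition $\phi\to0$ says only that $n_1$ is *defined* with high probability. It does not make $n_1$ accurate.

**Example 1.** Take $(n-1)/2$ disjoint pairs and one hub adjacent to everyone, and let $r/n\to c\in(0,1)$. With probability tending to $1-c$, the hub is not sampled. In that case $R(T)=2r$ and $M(T,T)/r\to c$ in probability, so $n_1/n\to2$.

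The mean degree tends to 3, so these graphs meet the hypotheses of Proposition 1 of [KLFD17]. That statement therefore needs an additional restriction on the graphs. By Corollary 1, $n_4^\psi$ is consistent here for any $m\to\infty$.

### 3.2 Limits Imposed by the Number of Ties

The next proposition shows that no estimator improves the order $\mu^{-1/2}$ uniformly over graphs, whatever the size of the hash space.

**Proposition 2.** *Let $r,h\le n/2$ and $\lambda=rh/n\ge4$. Put $n'=n+\lfloor n/(8\sqrt\lambda)\rfloor$. Consider the two graphs, on $n$ and $n'$ vertices, that consist of an $h$-clique and isolated vertices. Both have $\lambda/4\le\mu\le\lambda/2$. For every $m$, every estimator based on a uniform sample of size $r$ has relative error greater than $1/(40\sqrt\lambda)$ with probability at least $3/8$ on one of them.*

*Proof.* Let $X$ be the number of sampled clique vertices. Then $\mu=\mathbb E\lfloor X/2\rfloor$ and $16\lambda/17\le\mathbb EX\le\lambda$, which gives the bounds on $\mu$. Given $X$, the law of the data does not depend on the population size.

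Let $Q_N$ be the hypergeometric law of $X$ in a population of size $N$. For $N>n$,

$$\frac{Q_{N-1}(x)}{Q_N(x)}=\frac{N(N-h-r+x)}{(N-h)(N-r)}.$$

Under $Q_N$ this ratio has mean one. It is affine in $x$ with slope at most $4/n$, and $\operatorname{Var}X\le\lambda$. The total variation distance between $Q_{N-1}$ and $Q_N$ is thus at most $2\sqrt\lambda/n$. Summing over $N$, the distance between $Q_n$ and $Q_{n'}$ is at most $1/4$.

Finally, $4\le\lambda\le n/4$ gives $n'-n\ge n/(16\sqrt\lambda)$ and $n+n'\le33n/16$. No number is within relative error $1/(40\sqrt\lambda)$ of both sizes. The two error probabilities therefore sum to at least $3/4$. ∎

### 3.3 Limits Imposed by Anonymity

A perfect matching on $n$ vertices has $\mu=r(r-1)/(2(n-1))$, which diverges when $r\gg\sqrt n$. The next proposition shows that consistency on these graphs nevertheless requires $k=o(r)$.

**Proposition 3.** *Suppose that $r\to\infty$, $r\le n/2$ and $rm/n\le K$ for a constant $K$. There is a constant $\Lambda=\Lambda(K)>1$ with the following property. For large $n$, every estimator based on a hashed uniform sample of size $r$ is wrong by a factor greater than $\Lambda$, with probability at least $1/3$, on some perfect matching with between $n/2$ and $2\Lambda^3n$ vertices. If $rm/n\to0$, this holds for every fixed $\Lambda>1$.*

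*Proof.* For fixed $c\ge1$, define an experiment $\mathcal Q_c$ as follows. Take a Poisson number of disjoint edges, with mean $cn/2$. Label the two ends of each edge left and right, and hash all vertices. Select each vertex independently with probability $\rho_c=3r/(2cn)\le3/4$.

For each $(\omega,\omega')\in\Omega^2$, consider the edges with left code $\omega$ and right code $\omega'$. Record how many of their left ends, and how many of their right ends, are selected. These counts determine the multiset of disclosures of the selected vertices.

By Poisson splitting, the $m^2$ pairs of counts are independent. Each has the form $(X+J,\,Y+J)$, where $X,Y,J$ are independent Poisson variables with means $a(1-\rho_c)$, $a(1-\rho_c)$ and $a\rho_c$. The number $a=3r/(4m^2)$ does not depend on $c$.

We use Campbell's expansion [Cam34]. Relative to two independent Poisson($a$) variables, such a pair has density

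$$\sum_{j\ge0}\rho_c^{\,j}\chi_j(x)\chi_j(y),$$

where the $\chi_j$ are the orthonormal Charlier polynomials. The densities with parameters $\rho$ and $\rho'$ thus have inner product $1/(1-\rho\rho')$.

Put $\Phi(z)=(1-z)^{-m^2}$ and $\rho=\rho_1$. By Cauchy–Schwarz, and because $\Phi$ is increasing and convex,

$$\begin{aligned}4\,d_{\rm TV}(\mathcal Q_1,\mathcal Q_c)^2&\le\Phi(\rho^2)-2\Phi(\rho^2/c)+\Phi(\rho^2/c^2)\\&\le(1-1/c)\,\rho^2\,\Phi'(\rho^2)\\&\le7(1-1/c)K^2e^{5K^2}.\end{aligned}$$

Choose $c=\Lambda^3>1$ so that the distance is at most $1/4$. If $rm/n\to0$, any fixed $c$ works for large $n$.

Suppose an estimator were within a factor $\Lambda$, with probability at least $2/3$, on every matching in the stated range. With probability tending to one, each experiment selects at least $r$ vertices, and the population sizes are $(1+o(1))n$ and $(1+o(1))cn$ respectively.

Apply the estimator to $r$ of the selected vertices, chosen in random order. Given the population size, these form a uniform sample independent of $\psi$. Comparing the estimate with $\sqrt c\,n$ then identifies each experiment with probability at least $2/3-o(1)$. This forces a distance of at least $1/3-o(1)$, a contradiction. ∎

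## 4 Estimating Population Size from Idealized Respondent-Driven Samples

Lemma 1 also gives a hashed cross-seed estimator for networks with arbitrary clustering. No peeling is needed here, because hubs are sampled in proportion to their degrees. Write $D=2|E|$, and let $d(V)$ and $\widetilde d(V)$ be the arithmetic and harmonic mean degrees.

**Assumption 2.** The graph has no isolated vertices. Two samples $u_1,\dots,u_r$ and $v_1,\dots,v_r$, with $r\le n$ and repeats allowed, are independent of each other. Every subject has law $\pi(v)=d(v)/D$. For some $\gamma\ge1$, the mean of any function $h$ over either sample has variance at most $(\gamma/r)\sum_v\pi(v)h(v)^2$.

This holds for two independent trees in the stationary Markov model of RDS [GS09, Roh19]. There one may take $\gamma$ to be the larger, over the two trees, of $r^{-1}\sum_{i,j}\lambda_*^{\operatorname{dist}(i,j)}$, where $\lambda_*$ is the second largest absolute eigenvalue of the random walk.

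**Definition 4.** Let

$$n_5^\psi=\frac{r\sum_i1/d(u_i)}{\sum_{i,j}b(u_i,v_j)/(d(u_i)d(v_j))},$$

with $n_5^\psi=\infty$ if the denominator is not positive. The degree weights follow [KBM12]. The use of pairs from different trees follows [KBM12, KLFD17].

The next proposition shows that the cost of anonymity is small when $k$ is small compared with the effective sample size $r/\gamma$.

**Proposition 4.** *Under Assumptions 1 and 2, put*

$$\eta^2=\frac{\gamma\,d(V)}{r\,\widetilde d(V)}+\frac{\gamma^2n}{r^2\,\widetilde d(V)}+\frac{\gamma k}r.$$

*Then $\Pr(|n_5^\psi/n-1|>\varepsilon)\le C\eta/\varepsilon$ for every $\varepsilon\in(0,1]$.*

*Proof.* We may assume $\eta\le1$. Note that $\gamma/r\le\eta^2$ and $1/m\le\eta^2$. Put $\alpha_u=D\,|\{i:u_i=u\}|/(r\,d(u))$, and define $\beta$ in the same way from the second sample. Then

$$n_5^\psi=\frac{D\sum_u\alpha_u}{\sum_{u,v}\alpha_u\beta_v\,b(u,v)}.$$

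Let $\Gamma=\gamma D/r$. Assumption 2 gives $\mathbb E\alpha_u=1$ and $\operatorname{Var}\sum_uz_u\alpha_u\le\Gamma\sum_uz_u^2/d(u)$ for every vector $z$, and likewise for $\beta$. In particular, $\sum_u\alpha_u$ has mean $n$ and variance at most $\eta^2n^2$.

For a fixed symmetric matrix $Y$, centering $\alpha$ and $\beta$ and applying this variance bound to each gives

$$\mathbb E(\alpha^\top Y\beta-\mathbf 1^\top Y\mathbf 1)^2\le2\Gamma\sum_u\frac{(Y\mathbf 1)_u^2}{d(u)}+\Gamma^2\sum_{u,v}\frac{Y_{uv}^2}{d(u)d(v)}.\tag{7}$$

For the adjacency matrix $\mathbf A$, the inequality $2/(d(u)d(v))\le d(u)^{-2}+d(v)^{-2}$ bounds the last sum by $n/\widetilde d(V)$. Hence $\mathbb E(\alpha^\top\mathbf A\beta-D)^2\le C\eta^2D^2$.

Now take $Y_{uv}=b(u,v)-\mathbf A_{uv}$ for $u\ne v$, and $Y_{uu}=0$. Lemma 1, applied to $(V,V)$, $(\{u\},V)$ and $(\{u\},\{v\})$, gives

$$\mathbb E(\mathbf 1^\top Y\mathbf 1)^2\le\frac{CD^2}m,\qquad\mathbb E(Y\mathbf 1)_u^2\le\frac{Cd(u)D}m,$$

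$$\mathbb EY_{uv}^2\le C\Big(\frac{d(u)d(v)}{m^2}+\mathbf A_{uv}\frac{d(u)+d(v)}m\Big).$$

Applying (7) conditionally on $\psi$ yields

$$\mathbb E(\alpha^\top Y\beta)^2\le C\big(D^2/m+\Gamma Dk+\Gamma^2(k^2+k)\big)\le C\eta^2D^2.$$

Finally, $b(u,u)$ is a square with mean $d(u)/(m-1)$. The diagonal terms are thus nonnegative, with total mean $D/(m-1)\le2\eta D$. So the denominator differs from $D$ by at most $C\eta D$ in expected absolute value. Markov's inequality completes the proof. ∎

## 5 Discussion

Consider uniform samples under Assumption 1, with $\sqrt n\ll r\le n/2$. In this range the results give an exact threshold. One estimator can be consistent on all networks whose samples contain a tie with probability tending to one if and only if $k=o(r)$. Sufficiency is Corollary 1, and necessity is Proposition 3.

The rule for choosing a code length therefore does not involve degrees, hubs or clustering. The number of codes should be large compared with $n/r$, the reciprocal of the sampling fraction. Each subject's own code must also be stored together with that subject's list, because the estimator depends on the link between them.

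### 5.1 Limitations

Proposition 1 concerns uniform samples. Proposition 4 concerns an idealized design, and does not cover the recruitment without replacement simulated in [KLFD17]. Both require reciprocal ties and complete, accurate lists. The constants have not been optimized, and we make no claim about performance at particular sample sizes.

The lower bounds are worst-case statements, and particular networks may allow more anonymity. We have not shown that the exponent in $\sqrt{k/r}$ is optimal. For $r=O(\sqrt n)$, we have also not shown that $k=o(r)$ is necessary among networks with $\mu\to\infty$.

Finally, $k$ measures how many people share a code on average. It gives no guarantee against an adversary who already knows part of the network.
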